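# Tight Barriers to Retrofitting Counterfactual Credit Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

*Counterfactual credit attribution (CCA)* asks a generative model to name the documents on which its output depends. Cohen and Zhang (2026) showed that adding near-optimal credit to a given autoregressive model, or *retrofitting* it, takes $\widetilde\Omega(2^\ell)$ queries for outputs of length $\ell$. Their theorem assumes pure CCA ($\delta=0$), exact preservation of the output distribution, and black-box access.

We prove a barrier that needs none of these assumptions, and we match it with an algorithm. Suppose there are $n$ documents, the outputs have polynomial length, and the output distribution may move by $d$ in total variation. For all constants $\varepsilon\ge0$, $\delta>0$ and $d<1-\delta$, producing an $(\varepsilon,\delta)$-CCA model that competes with the $(\varepsilon/2,\delta/2)$ optimum takes $n^{\Theta(\log n)}$ queries. At $d=1-\delta$ no credit is needed. Under the randomized exponential time hypothesis, time $n^{o(\log n)}$ is impossible even given the model's code. For $d=0$, we determine the query complexity up to a polynomial, simultaneously in $n$, $\ell$, $\varepsilon\le1$ and $\delta\le1/2$.

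## 1 Introduction

A model that writes with the help of a document collection should say which documents it relied on. Listing the whole collection is always safe and tells the reader nothing. We would like a short list, and we would like to obtain it without rebuilding the model. This paper determines how much access to the model that takes.

**Counterfactual Credit Attribution (CCA).** Livni, Moran, Nissim and Pabbaraju [LMNP24] consider algorithms that map a dataset $S$ to an output $y$ and a credit set $C\subseteq S$. Such an algorithm is $(\varepsilon,\delta)$-CCA if conditioning on a document being uncredited has nearly the same effect as deleting it. Here "nearly" is in the sense of differential privacy (DP).

Cohen and Zhang [CZ26] introduced the problem of *retrofitting* CCA onto an autoregressive model. Their main theorem says that, for $\delta=0$ and a single document, approximating the optimal crediting probabilities within $\alpha<1/2$ takes $\Omega(2^\ell/(\ell\log\ell))$ queries. Their hard models hide the document's influence on an exponentially rare output. They accordingly ask whether the barrier survives $\delta>0$, approximate preservation of the output, or non-black-box access.

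### 1.1 Our contributions

We study a relaxed problem on $n$ documents. The retrofitted model must be $(\varepsilon,\delta)$-CCA, and its text must be within total variation distance $d$ of the original. Its crediting cost need only come within an additive constant of the best $(\varepsilon/2,\delta/2)$-CCA solution. The lower bounds do not depend on this choice of benchmark: they use the cost requirement only on a model that ignores its data.

**A barrier for all nontrivial parameters.**

> *Q1: Does retrofitting become efficient once $\delta$ and $d$ are constants?*

It does not, until the definition becomes vacuous. It does become quasi-polynomial.

**Theorem (3.2, informal).** *For all constants $\varepsilon\ge0$, $\delta>0$, $d\ge0$ with $\delta+d<1$, retrofitting has query complexity $n^{\Theta(\log n)}$. If $\delta+d\ge1$, one rollout suffices and nothing is credited.*

In fact, a retrofitter that always meets the CCA and total variation requirements with $n^{o(\log n)}$ queries must credit $(1-o(1))n$ documents in expectation on a model whose output is constant.

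**The complexity as the parameters vary.**

> *Q2: How does this bound connect to the exponential bound at $\delta=0$?*

Define
$$
\tau=\frac{\ln(2+\varepsilon/\delta)}{(\varepsilon+\delta)^2},\qquad \sigma=\min\{n,\tau\},\qquad \Gamma=\sigma\ln^2\frac{en}{\sigma},\tag{1.1}
$$
with $\tau=\infty$ when $\delta=0$.

**Theorem (3.3, informal).** *For $\varepsilon\le1$, $\delta\le1/2$ and $d=0$, the query complexity is*
$$\exp\Theta\big(\Gamma+\min\{\ell,\ln(1/\delta)\}+\ln\ell\big).$$

Some special cases follow. In all but the last row, $\ell\le\mathrm{poly}(n)$.

| Parameters | Queries |
|---|---|
| $\varepsilon$ and $\delta>0$ constant | $n^{\Theta(\log n)}$ |
| $\varepsilon>0$ constant, $\delta=n^{-\Theta(1)}$ | $n^{\Theta(\log^2 n)}$ |
| $\varepsilon=0$, $\delta\ge n^{-0.49}$ | $n^{\Theta(\delta^{-2}\log n)}$ |
| $\varepsilon\le n^{-1/2}$, $2^{-n}\le\delta\le n^{-1/2}$ | $2^{\Theta(n)}$ |
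| $\delta=0$ | $2^{\Theta(n+\ell)}$ |

The lower bounds in the table also hold for the problem exactly as Cohen and Zhang pose it (Corollary 3.5).

**Access to the code.**

> *Q3: Is there an efficient non-black-box retrofitter?*

**Theorem (3.4, informal).** *Assume the randomized exponential time hypothesis. For all constants with $\delta+d<1$, no algorithm retrofits in time $n^{o(\log n)}$, even given a polynomial-size circuit for the next-token predictor.*

### 1.2 Other related work

The closest results outside CCA concern *privacy wrappers*, which evaluate an untrusted black-box function with DP [KL23, LRSS25]. Linder, Raskhodnikova, Smith and Steinke prove nearly tight query bounds for wrappers that inspect only subsets obtained by a few deletions. Our algorithm has this form too. For constant parameters and range size, their number of deletions is constant. For CCA it must grow like $\log n$, because of the conditioning in the definition.

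We borrow several tools.

- The interpolation in Lemma 5.1 resembles the recurrence for private partition selection [DVGM22].
- Lemma 5.3 estimates divergences by averaging bounded likelihood ratios, as in [CR14, PTXZ26].
- The same lemma inserts an exact sample into a batch of proposals, as in conditional importance sampling [ADH10].
- Theorem 3.4 uses graphs of low-degree polynomials, as in [NW94]. Its size-$2^{O(\sqrt v)}$ reduction from $v$-variable SAT follows a familiar route to quasi-polynomial hardness [AIM14].

## 2 Preliminaries

**Notation.** The documents are $[n]=\{1,\dots,n\}$. We write $S-i$ for $S\setminus\{i\}$, $R+i$ for $R\cup\{i\}$, and $\nu[g]$ for the integral of $g$ against $\nu$.

For finite measures, $P\approx_{\varepsilon,\delta}Q$ means that $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. This relation is preserved by post-processing, and by taking mixtures with the same weights on both sides. We also use basic composition [DR14]: if probability measures satisfy $P_j\approx_{\varepsilon_j,\delta_j}Q_j$ for $j=1,2$, then $P_1\otimes P_2\approx_{\varepsilon_1+\varepsilon_2,\,\delta_1+\delta_2}Q_1\otimes Q_2$.

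**Next-token predictors.** As in the hard family of [CZ26], the vocabulary is $\{0,1,\bot\}$. A predictor $M$ maps a dataset $S\subseteq[n]$ and a string to a distribution on tokens. Its *rollout* extends a prompt by sampled tokens until $\bot$ appears. The predictor has *length $\ell$* if every rollout appends at most $\ell$ bits.

A *query* returns one full next-token distribution. Up to a factor of three, this is equivalent to the sampling and evaluation oracle of [CZ26].

All requirements below apply to each prompt separately. We therefore fix a prompt and let $P_S$ be the law of the rollout on $S$. The lower bounds use the empty prompt.

**Crediting models.** A *crediting model* is a family $\mu=(\mu_S)_{S\subseteq[n]}$, where $\mu_S$ is a law on pairs $(y,C)$ with $C\subseteq S$. For $i\in S$ put
$$z_{S,i}=\mu_S(i\notin C),\qquad \mu_S^{-i}=\mu_S(\,\cdot\mid i\notin C).$$

**Definition 2.1 (CCA [LMNP24]).** The model $\mu$ is *$(\varepsilon,\delta)$-CCA* if $\mu_S^{-i}\approx_{\varepsilon,\delta}\mu_{S-i}$ whenever $i\in S$ and $z_{S,i}>0$.

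**Definition 2.2 (Augmentation, after [CZ26]).** The model $\mu$ is a *$d$-augmentation* if the $y$-marginal of each $\mu_S$ is within total variation distance $d$ of $P_S$. An *augmentation* is a $0$-augmentation. We call $\mu$ *valid* if it is an $(\varepsilon,\delta)$-CCA $d$-augmentation.

Given $f:2^{[n]}\to[0,1]$, the *cost* of $\mu$ is $\mu_{[n]}[f(C)]$. As in [CZ26], cost is measured at one dataset, here $[n]$. Let $\mathsf{OPT}_{\varepsilon,\delta}$ be the least cost of an $(\varepsilon,\delta)$-CCA augmentation.

This minimum is attained. Crediting everything is feasible, and multiplying the CCA inequalities by $z_{S,i}$ shows that the feasible set is compact. All our lower bounds use $f(C)=|C|/n$.

## 3 The Complexity of Retrofitting Credit

This section defines the problem and states the theorems. Section 4 proves the lower bounds and Section 5 the upper bounds. Proofs of the longer lemmas are in the appendices.

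### 3.1 Defining the relaxed retrofitting problem

A *retrofitter* receives the parameters, $f$, the prompt, and oracle access to a predictor of length $\ell$. It may run a randomized *setup* and store the result. On each later *call* with a dataset $S$, it uses this result, fresh randomness and further queries to output a pair $(y,C)$. Each outcome of the setup thus defines a crediting model.

**Definition 3.1 (Relaxed retrofitting).** A retrofitter solves the problem with parameters $(\varepsilon,\delta,d,\alpha)$ if, on every input, with probability at least $9/10$ over the setup, its crediting model is valid and has cost at most $\mathsf{OPT}_{\varepsilon/2,\delta/2}+\alpha$.

We write $\mathsf Q$ for the least worst-case number of queries that such a retrofitter makes in the setup and one call together.

### 3.2 Matching upper and lower bounds

**Theorem 3.2 (Constant parameters).** *Fix $\varepsilon\ge0$, $\delta\in(0,1]$, $d\ge0$ and $\alpha\in(0,1/2]$.*

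1. *If $\delta+d<1$ and $\lceil\log_2n\rceil\le\ell\le n^{\log n}$, then $\mathsf Q=n^{\Theta(\log n)}$.*
2. *If $\delta+d\ge1$, then one rollout suffices to sample from a valid model that never credits a document.*

**Theorem 3.3 (Varying parameters).** *Fix $\alpha\in(0,1/2]$ and let $d=0$. There are $c_1,c_2>0$, depending only on $\alpha$, such that for all $n,\ell\ge1$, $\varepsilon\in[0,1]$ and $\delta\in[0,1/2]$,*
$$c_1e^{c_1X}\le\mathsf Q\le c_2e^{c_2X},\qquad X=\Gamma+\min\{\ell,\ln(1/\delta)\}+\ln\ell .$$

The *randomized exponential time hypothesis* (see [IP01, DHM+14]) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

**Theorem 3.4 (Non-black-box hardness).** *Fix $\varepsilon,\delta,d\ge0$ with $\delta+d<1$, and $\alpha\le1/2$. Suppose the retrofitter is given a circuit of size $\mathrm{poly}(n)$ for a deterministic predictor of length $\lceil\log_2n\rceil$. Under the randomized exponential time hypothesis, it cannot solve the relaxed problem with setup and calls running in time $n^{o(\log n)}$.*

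The *$\alpha$-approximate CCA-Retrofit* problem of [CZ26] asks for a sampler whose probability of crediting each document is within $\alpha$ of that of a cost-minimizing $(\varepsilon,\delta)$-CCA augmentation. The sampler itself need not be valid.

**Corollary 3.5.** *Fix $\alpha<1/2$. The $\alpha$-approximate CCA-Retrofit problem requires:*

1. *$n^{\Omega(\log n)}$ queries for every fixed $\varepsilon\ge0$ and $\delta<1$, even when $\ell=1$;*
2. *$e^{\Omega(\Gamma)}$ queries for $\varepsilon\le1$, $\delta\le1/2$ and large $n$, even when $\ell=1$;*
3. *$\Omega(\min\{2^\ell,1/\delta\})$ queries for every $\varepsilon\ge0$ and $\delta<1/2$, even when $n=1$.*

At $\delta=0$, part 3 is the bound of [CZ26] without its $\ell\log\ell$ loss.

Both directions turn on one question: as documents are deleted one by one, how fast can the number of uncredited documents fall? Conditioning on a random document being uncredited biases this number upward, while the $(\varepsilon,\delta)$ allowance can push it downward. We show that shrinking a large number by a constant factor takes $\Theta(\tau)$ deletions.

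- *Lemma 4.2 (informal).* If almost all of a set $H$ must be credited after $k$ deletions, then all but $O(\tau)e^{O(k/\tau)}$ of its documents must be credited at the start. Behavior hidden $\Theta(\tau\log(n/\tau))$ deletions away can therefore force credit.
- *Lemma 5.1 (informal).* One can pass from crediting nothing to crediting everything in $O(\sigma\log(en/\sigma))$ deletions. Behavior any further away can therefore be ignored.

## 4 Lower Bounds for Retrofitting

### 4.1 Construction of the hard model family

Let $\mathcal H$ be a family of subsets of $[n]$ and let $k\ge1$. Call $R\subseteq[n]$ *marked* if $|R|\ge k$ and $R\subseteq H$ for some $H\in\mathcal H$. Give each $R$ a label $y_R$ in one of two ways.

- *Long labels.* If $R$ is marked, $y_R$ is the $\lceil\log_2n\rceil$-bit encoding of $\sum_{i\in R}i\bmod n$.
- *One-bit labels*, used only when $d=0$. If $R$ is marked, $y_R=|R|\bmod2$.

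Unmarked sets get the all-zero label of the same length.

On dataset $[n]\setminus R$, the predictor $M_{\mathcal H,k}$ spells out $y_R$. That is, on a binary string of length $j<|y_R|$ it returns bit $j+1$ of $y_R$, and otherwise it returns $\bot$. When $\mathcal H$ is empty, the predictor ignores its dataset.

In the next two lemmas, $\delta+d<1$, the model $\mu$ is valid for $M_{\mathcal H,k}$, and $H\in\mathcal H$. Put $a=e^\varepsilon/(1-\delta-d)$.

**Lemma 4.1 (Credit after $k$ deletions).** *If $R\subseteq H$, $|R|\ge k$ and $S=[n]\setminus R$, then $\sum_{i\in H\setminus R}z_{S,i}\le a$.*

*Proof.* Let $i\in H\setminus R$. The set $R+i$ is marked, and $\mu_{S-i}(y=y_{R+i})\ge1-d$. By CCA,
$$\mu_S(y=y_{R+i})\ge z_{S,i}\,e^{-\varepsilon}(1-d-\delta)=z_{S,i}/a .$$
Long labels $y_{R+i}$ are distinct for distinct $i$, so the left sides sum to at most $1$. For one-bit labels and $d=0$, each left side is $0$ because $y_{R+i}\ne y_R$. ∎

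The main step carries this bound back to the full dataset. It is proved in Appendix A.

**Lemma 4.2 (Credit before any deletion).**

1. *There is $c_0>0$, depending only on $(\varepsilon,\delta,d)$, such that $\mu_{[n]}\big[|H\setminus C|\big]\le c_0e^{c_0k}$.*
2. *If $\varepsilon\le1$, $0<\delta\le1/2$ and $d\le1/4$, then $\mu_{[n]}\big[|H\setminus C|\big]\le c_0\tau e^{c_0k/\tau}$ for an absolute constant $c_0$.*

### 4.2 Proving the query lower bounds

A *$(\gamma,p)$-trap* consists of a predictor $M_0$ that ignores its dataset, together with a random pair $(M,H)$ of a predictor and a nonempty set. We require that:

- each fixed query has different answers under $M$ and $M_0$ with probability at most $p$;
- a uniformly chosen element of the random set $H$ is uniform on $[n]$;
- for every outcome $(M,H)$, every valid model for $M$ has $\mu_{[n]}\big[|H\setminus C|\big]\le\gamma|H|$.

**Lemma 4.3.** *Suppose a $(\gamma,p)$-trap exists, and consider an algorithm making at most $q$ queries.*

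1. *If its model is valid with probability at least $1-\beta$ on each $M$, then its output on $M_0$ and dataset $[n]$ satisfies $\mathbb E[1-|C|/n]\le\beta+\gamma+qp$.*
2. *If it solves the relaxed problem with $\alpha\le1/2$, then $qp\ge0.35-\gamma$.*
3. *If it solves $\alpha$-approximate CCA-Retrofit, then $qp\ge1-2\alpha-\gamma$.*

*Proof.* Run the setup and one call on $[n]$ against $M_0$ and against $M$, using the same coins. Let $C_0$ and $C_1$ be the resulting credit sets. The first run is independent of $(M,H)$. The runs agree unless $M$ answers one of the first run's queries differently, which has probability at most $qp$. Hence
$$\mathbb E\Big[1-\frac{|C_0|}n\Big]=\mathbb E\,\frac{|H\setminus C_0|}{|H|}\le\mathbb E\,\frac{|H\setminus C_1|}{|H|}+qp.$$

In part 1, the last expectation is at most $\beta+\gamma$.

For the other parts, note that the optimal cost for $M_0$ is $0$. In part 2, the left side is at least $0.9\cdot0.5$, and we may take $\beta=0.1$. In part 3, the left side is at least $1-\alpha$, and the last expectation is at most $\gamma+\alpha$. ∎

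**Lemma 4.4.** *The following traps exist.*

1. *For fixed parameters with $\delta+d<1$: a trap with $\gamma=O(n^{-1/4})$ and $p=n^{-\Omega(\log n)}$.*
2. *For $\varepsilon\le1$, $\delta\le1/2$, $d\le1/4$, any fixed $\gamma>0$ and $n\ge n_0(\gamma)$: a trap with $p=e^{-\Omega(\Gamma)}$.*
3. *For $d=0$, any $\varepsilon$, and any integer $h\ge1$ with $2^{-h}>\delta$: a trap of length $h$ with $\gamma=0$ and $p=2^{1-h}$.*

*The first two have length $\lceil\log_2n\rceil$, or length $1$ when $d=0$.*

*Proof.* For parts 1 and 2, let $H$ be a uniform $m$-subset of $[n]$, and let $M=M_{\{H\},k}$ and $M_0=M_{\emptyset,k}$. A fixed set $R$ is marked with probability at most $p=(m/n)^k$.

*Part 1.* Take $m=\lceil\sqrt n\rceil$ and $k=\lceil\ln n/(4c_0)\rceil$, and apply Lemma 4.2(1).

*Part 2.* Note that $\tau>0.3$. Let $A$ be a large constant depending on $\gamma$. First suppose $\rho:=n/\tau\ge A$. Take
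$$m=\lfloor\tau\sqrt\rho\rfloor,\qquad k=\lceil\tau\ln\rho/(4c_0)\rceil .$$
By Lemma 4.2(2), the expected uncredited fraction of $H$ is at most
$$c_0\tau e^{c_0/\tau}\rho^{1/4}/m=O(\rho^{-1/4})\le\gamma .$$
Also $p\le\rho^{-k/2}\le\exp(-\tau\ln^2\rho/(8c_0))=e^{-\Omega(\Gamma)}$.

Now suppose $n/\tau<A\le n$. Move $(\varepsilon,\delta)$ along the segment towards $(1,1/2)$, where $\tau<1$. By continuity we meet a point at which $\tau=n/A$. Increasing $\varepsilon$ and $\delta$ preserves validity, so a trap for that point is a trap for the original parameters. It has $p=e^{-\Omega(n)}$, and $\Gamma\le2n$ always holds.

*Part 3.* We use the family of [CZ26] with its bias pushed to the extreme. Let $M_0$ emit $h$ uniform bits. Choose $x\in\{0,1\}^{h-1}$ uniformly. Let $M$ agree with $M_0$, except that it returns $1$ on dataset $[n]$ and string $x$.

For every $i$ we have $P_{[n]}(x0)=0$ and $P_{[n]-i}(x0)=2^{-h}>\delta$. So CCA forces $z_{[n],i}=0$. Take $H=[n]$. ∎

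*Proof of Corollary 3.5 and of the lower bounds in Theorems 3.2 and 3.3.* Apply Lemma 4.3 to the three traps. In the third, take the largest $h\le\ell$ with $2^{-h}>\delta$, so that $2^h\ge\min\{2^\ell,1/(2\delta)\}$. This proves the corollary and the lower bound of Theorem 3.2.

For Theorem 3.3 we also have $\mathsf Q\ge\ell$. To see this, let a predictor spell out a uniformly chosen $\ell$-bit string. Each query reveals at most one bit. With fewer than $\ell$ queries, a retrofitter outputs the string with probability at most $1/2$, whereas validity requires probability $9/10$.

Thus $\mathsf Q$ is at least a constant times each of $e^{\Omega(\Gamma)}$, $\min\{2^\ell,1/\delta\}$ and $\ell$. (The cases $n<n_0$ and $\delta=1/2$ of the first two bounds follow from $\mathsf Q\ge1$.) Take the geometric mean of the three. ∎

Applying Lemma 4.3(1) with $\beta=0$ to the first trap gives the statement about $(1-o(1))n$ credits in the introduction.

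### 4.3 Proving Theorem 3.4

We replace the random hidden set by one that encodes a satisfying assignment.

*Proof.* Let $\varphi$ be a 3-CNF on $v$ variables, and take $c_0$ from Lemma 4.2(1). For $m=2^b$ put $k=\lfloor\ln m/(2c_0)\rfloor$. Choose the least $b$ with $(k-1)b\ge v$, so that $b=\Theta(\sqrt v)$. Let $n=m^2$ and identify $[n]$ with $\mathbb F_m\times\mathbb F_m$.

A polynomial of degree less than $k$ over $\mathbb F_m$ encodes an assignment, namely the first $v$ bits of its nonconstant coefficients. Let $\mathcal H$ consist of the graphs of those polynomials whose assignment satisfies $\varphi$.

To decide whether a set $R$ with $|R|\ge k$ is marked, first check that its points have distinct first coordinates. Then interpolate through $k$ of them, check the remaining points, and evaluate $\varphi$. So a circuit for $M_{\mathcal H,k}$ with long labels can be built in time $\mathrm{poly}(n)$.

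Run the retrofitter's setup and one call on $[n]$. Then test whether a uniformly random document is uncredited.

- If $\varphi$ is unsatisfiable, the predictor ignores its dataset. The test succeeds with probability at least $0.9(1-\alpha)\ge0.45$.
- If $\varphi$ is satisfiable, varying the constant coefficient gives $m$ members of $\mathcal H$ that partition $[n]$. By Lemma 4.2(1), a valid model leaves at most $c_0\sqrt m$ of the $m$ documents in each member uncredited in expectation. The test succeeds with probability at most $0.1+o(1)$.

A constant number of independent repetitions decides satisfiability with bounded error. The total time would be $n^{o(\log n)}+\mathrm{poly}(n)=2^{o(b^2)}=2^{o(v)}$. ∎

## 5 A Matching Retrofitting Algorithm

The algorithm solves the problem on datasets close to $[n]$. It then adds random credit that grows with the number of deletions, so that more distant datasets impose no constraints.

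### 5.1 Fading to full credit

A *fade of depth $k$* is a crediting model with no text output whose credit set $D$ is empty on dataset $[n]$ and equals $S$ whenever $|S|\le n-k$. Write $N_k=\sum_{j\le k}\binom nj$.

**Lemma 5.1 (Short fades).** *For $\varepsilon\in[0,1]$ and $\delta\in[0,1/2]$, there is an $(\varepsilon,\delta)$-CCA fade of depth $k$, where $1\le k\le n$ and $k=O(\sigma\ln(en/\sigma))$. Consequently $N_k=e^{O(\Gamma)}$.*

The proof is in Appendix B.1.

A *$k$-local $(\varepsilon,\delta)$-CCA augmentation* is a family $(\mu_S)_{|S|\ge n-k}$ that has $y$-marginals $P_S$ and satisfies the CCA condition for all $|S|>n-k$.

**Lemma 5.2 (Extending a local solution).** *Take a $k$-local $(\varepsilon_1,\delta_1)$-CCA augmentation $\mu$ and an $(\varepsilon_2,\delta_2)$-CCA fade of depth $k$. Define a model as follows.*

- *If $|S|>n-k$, draw $(y,C)\sim\mu_S$, draw $D$ independently from the fade on $S$, and output $(y,C\cup D)$.*
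- *Otherwise, draw $y\sim P_S$ and output $(y,S)$.*

*This is an $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-CCA augmentation with the same cost as $\mu$.*

*Proof.* The text is unchanged. The cost is unchanged because $D=\emptyset$ on $[n]$. Datasets with $|S|\le n-k$ credit everything and need no check.

Let $|S|>n-k$, and suppose $i\notin C\cup D$ has positive probability. Conditioned on this event, $(y,C)$ and $D$ remain independent, and each has its own conditional law. By basic composition, their joint law is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-close to their joint law on $S-i$. Taking the union is post-processing. When $|S-i|=n-k$, the two sampling rules agree because $D=S-i$. ∎

### 5.2 Solving the local problem

**Lemma 5.3 (Local retrofitting).** *Let $\varepsilon_0\ge0$, $\delta_0\in[0,1/2]$, $1\le k\le n$ and $N=N_k$.*

1. *With $N2^{\ell+1}$ queries, one can deterministically find a $k$-local $(\varepsilon_0,\delta_0)$-CCA augmentation of cost at most $\mathsf{OPT}_{\varepsilon_0,\delta_0}$.*
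2. *For $\zeta,\beta\in(0,1/2]$, there are a setup and a sampler using $\ell(N/\zeta)^{O(1)}\ln(1/\beta)$ queries with the following guarantee. With probability at least $1-\beta$ over the setup, the sampler is a $k$-local $(\varepsilon_0,\delta_0+\zeta)$-CCA augmentation of cost at most $\mathsf{OPT}_{\varepsilon_0,\delta_0}+\zeta$. The constants depend only on an upper bound for $\varepsilon_0$.*

For part 1, read every $P_S$ with $|S|\ge n-k$ in full. Then minimize over the compact set of local solutions, breaking ties by a fixed rule. This set contains the restriction of every global solution.

Part 2 is proved in Appendix B.2. The difficulty is that $z_{S,i}$ can be arbitrarily small, so conditioning can magnify sampling error.

### 5.3 Proving the upper bounds

*Proof of the upper bounds in Theorems 3.2 and 3.3.* Take the fade of Lemma 5.1 with parameters $(\min\{1,\varepsilon/2\},\delta/4)$. Apply Lemma 5.3 at its depth with $(\varepsilon_0,\delta_0)=(\varepsilon/2,\delta/2)$. In part 2 of that lemma, use $\zeta=\min\{\alpha,\delta/4\}$ and $\beta=1/10$. Lemma 5.2 then gives a solution with $d=0$, so
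$$\mathsf Q\le\min\Big\{N2^{\ell+1},\ \ell\big(N/(\alpha\delta)\big)^{O(1)}\Big\}.$$

For fixed parameters with $\delta>0$ we have $N=n^{O(\log n)}$. This completes Theorem 3.2(1).

For $\varepsilon\le1$ and $\delta\le1/2$, replacing $(\varepsilon,\delta)$ by $(\varepsilon/2,\delta/4)$ multiplies $\tau$ by a factor in $[1,32]$. Hence $N=e^{O(\Gamma)}$. Use the first bound when $\ell\le\ln(1/\delta)$ and the second otherwise. This completes Theorem 3.3.

For Theorem 3.2(2), output a rollout with probability $\delta$ and a fixed string otherwise, always with $C=\emptyset$. The laws on any two datasets are within total variation distance $\delta$ of each other. The text is within $1-\delta\le d$ of $P_S$. ∎

**Remark 5.4.** The first algorithm needs no setup, never fails, and has no additive loss in cost. It already attains $n^{O(\log n)}$ when $\ell=O(\log^2n)$. The second algorithm preserves the text distribution exactly even when its setup fails. Using failure probability $\beta6^{-|x|}/2$ at prompt $x$ makes it succeed on all prompts simultaneously with probability at least $1-\beta$.

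## 6 Discussion and Open Questions

**Running time.** Our upper bounds count queries. The local optimization ranges over distributions on credit sets, and we do not bound its running time.

*Question:* For $f(C)=|C|/n$, what approximation is achievable in quasi-polynomial time?

**The benchmark and the setup.** The algorithm competes with the optimum at halved parameters, and for long outputs it stores the result of a randomized setup. The lower bounds hold with or without these concessions.

*Question:* What is the complexity of competing with $\mathsf{OPT}_{\varepsilon,\delta}$ itself? Can the setup be removed?

**Structured models.** Our hard predictors react to the joint deletion of about $\log n$ documents, and to no smaller deletion.

*Question:* Which natural limits on interactions between documents permit polynomial query complexity?

## A Deferred proofs from Section 4

We reduce Lemma 4.2 to a statement about distributions on the integers, prove that statement, and then choose parameters.

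### A.1 Reduction to one dimension

Let $\nu_j$ be a finitely supported law on integers $w\ge j$. Write $Z_j=\nu_j[w-j]$. When $Z_j>0$, define the size-biased law
$$\hat\nu_j(w)=(w-j)\,\nu_j(w)/Z_j .$$
A *descent* is a sequence $\nu_0,\dots,\nu_J$ of such laws with $Z_J=0$, in which $Z_j>0$ and $\nu_{j+1}\approx_{\varepsilon,\delta}\hat\nu_j$ for every $j<J$.

**Claim A.1.** *In the setting of Lemma 4.2, there is a descent with $Z_0=\mu_{[n]}\big[|H\setminus C|\big]$ and $Z_j\le a$ for all $k\le j\le J$.*

*Proof.* Let $w=|H\setminus C|$ and write $\bar R=[n]\setminus R$. For $R\subseteq H$, under $\mu_{\bar R}$ we have
$$w-|R|=\sum_{i\in H\setminus R}\mathbf 1[i\notin C].\tag{A.1}$$

We construct laws $\pi_j$ on $j$-subsets of $H$, starting from the empty set. Given $\pi_j$, let $\nu_j$ be the law of $w$ when $R\sim\pi_j$ and $(y,C)\sim\mu_{\bar R}$. By (A.1),
$$Z_j=\sum_R\sum_{i\in H\setminus R}\pi_j(R)\,z_{\bar R,i}.$$
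By Lemma 4.1, this is at most $a$ when $j\ge k$.

Stop if $Z_j=0$, which happens at $j=|H|$ at the latest. Otherwise draw $(R,i)$ with probability $\pi_j(R)z_{\bar R,i}/Z_j$, and let $\pi_{j+1}$ be the law of $R+i$. Using (A.1) again,
$$\hat\nu_j(E)=\mathbb E_{(R,i)}\,\mu_{\bar R}^{-i}(w\in E),\qquad \nu_{j+1}(E)=\mathbb E_{(R,i)}\,\mu_{\bar R-i}(w\in E).$$
The two mixtures have the same weights, so CCA gives $\nu_{j+1}\approx_{\varepsilon,\delta}\hat\nu_j$. ∎

### A.2 Descents are slow

Assume $\delta>0$. Choose $\theta>0$ such that $r:=\sqrt{e^\varepsilon\theta+\delta}<1$, and define
$$\kappa=e^\varepsilon-1+\frac\delta\theta,\qquad \frac1b=1+\frac{2\kappa}{(1-r)^2},\qquad \lambda=\frac{\ln(1/r)}{\ln(1/b)},\qquad v=\frac{\ln(1+2\kappa)}\lambda .$$
Thus $r^2=(1+\kappa)\theta$ and $b^\lambda=r$.

**Claim A.2.** *Let $k\ge1$ and $a>0$. If a descent has $Z_j\le a$ for all $k\le j\le J$, then*
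$$Z_0\le\frac{(2/\theta)^{1/\lambda}}{1-r^2}\;e^{vk}\,\big(k+\log_2(2/\theta)+2(1+\kappa)a\big).$$

*Proof.* Suppose not, so that in particular $Z_0>0$. Put
$$t_j=(1-r^2)Z_0e^{-vj},\qquad g_j(w)=\min\{w/t_j,1\}^\lambda,\qquad W=t_k(\theta/2)^{1/\lambda}.$$
Our supposition says that
$$W>k+\log_2(2/\theta)+2(1+\kappa)a.\tag{A.2}$$

**Step 1: some mass stays above $W$ for $k$ steps.** We prove by induction that, for $0\le j\le k$,
$$Z_j>0\quad\text{and}\quad\hat\nu_j[g_j]\ge r^2.\tag{A.3}$$
For $j=0$, this follows from $\hat\nu_0(w<t_0)\le t_0/Z_0=1-r^2$.

Assume (A.3) for some $j<k$, and write $\nu=\nu_{j+1}$. Closeness gives
$$\nu[g_j]\ge e^{-\varepsilon}(r^2-\delta)=\theta .$$
Since $g_j\le\theta/2$ below $W$ and $g_j\le1$ everywhere,
$$\nu_{j+1}(w\ge W)\ge\theta/2.\tag{A.4}$$
As $W>j+1$, it follows that $Z:=Z_{j+1}>0$.

Write $\hat\nu=\hat\nu_{j+1}$ and $g=g_{j+1}=\min\{(1+2\kappa)g_j,1\}$. Then $\nu[g]\ge\theta$. For independent $w,w'\sim\nu$,
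$$\hat\nu[g]-\nu[g]=\frac1{2Z}\,\mathbb E\big[(w-w')(g(w)-g(w'))\big].\tag{A.5}$$
The integrand is nonnegative because $g$ is nondecreasing. Let $A=\{w\ge t_{j+1}\}$.

*Case 1: $\nu(A)\le\theta/2$.* The complement of $A$ contributes at least $\theta/2$ to $\nu[g_j]$, and there $g=(1+2\kappa)g_j$. Hence $\hat\nu[g]\ge\nu[g]\ge\theta+\kappa\theta=r^2$.

*Case 2: $\nu(A)>\theta/2$.* Suppose that $\hat\nu[g]<r^2$. Let $B=\{g\le r\}=\{w\le bt_{j+1}\}$. Markov's inequality gives $\hat\nu(B)\ge1-r$. For $w\in A$ and $w'\in B$,
$$g(w)-g(w')\ge1-r,\qquad w-w'\ge(1/b-1)\,w'\ge(1/b-1)(w'-j-1).$$
Keeping only $A\times B$ and $B\times A$ in (A.5), we get
$$\hat\nu[g]-\nu[g]\ge(1-r)(1/b-1)\,\nu(A)\,\hat\nu(B)\ge\kappa\theta .$$
So $\hat\nu[g]\ge r^2$, a contradiction. This completes the induction.

**Step 2: that mass then doubles at each step.** Let $p_j=\nu_j(w\ge W)$. By (A.4), $p_k\ge\theta/2$.

Suppose $p_j\ge\theta/2$ for some $k\le j\le k+\log_2(2/\theta)$. By (A.2), $W-j>2(1+\kappa)a$. Hence $0<Z_j\le a$, the descent continues, and
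$$\hat\nu_j(w\ge W)\ge2(1+\kappa)p_j=2e^\varepsilon p_j+\frac{2\delta}\theta\,p_j\ge2e^\varepsilon p_j+\delta .$$
Closeness gives $p_{j+1}\ge2p_j$. After $\lfloor\log_2(2/\theta)\rfloor+1$ doublings the probability exceeds $1$, a contradiction. ∎

### A.3 Proof of Lemma 4.2

Apply Claim A.2 to the descent of Claim A.1.

For part 1, we may assume $\delta>0$ by increasing it slightly. Take $\theta=(1-\delta)/(2e^\varepsilon)$. Every quantity in the bound other than $k$ is then a constant.

For part 2, put $s=\varepsilon+\delta\le3/2$ and $\theta=\delta/(12s)\le1/12$. Then $r^2\le3/4$ and $\kappa\le14s\le21$, so also $r^2\le22\theta$. The two bounds on $r^2$ give $\ln(1/r)=\Omega(\ln(2/\theta))$. Moreover,
$$\ln(2/\theta)=\ln(24+24\varepsilon/\delta)=\Theta(s^2\tau),\qquad \ln(1/b)=O(s).$$
It follows that
$$1/\lambda=O\big(1/(s\tau)\big),\qquad v=O(1/\tau),\qquad(2/\theta)^{1/\lambda}=O(1).$$
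Finally, $a\le4e$, $\tau>0.3$ and $\log_2(2/\theta)=O(\tau)$. Hence $Z_0=O(k+\tau)\,e^{O(k/\tau)}$. The claim follows because $k+\tau\le\tau e^{k/\tau}$. ∎

## B Deferred proofs from Section 5

### B.1 Proof of Lemma 5.1

If $n\le\tau$, take $k=n$ and $D=\emptyset$ on every dataset. From now on assume $n>\tau$, so that $\delta>0$. Put $s=\varepsilon+\delta$.

On a dataset of size $n-j$, draw an integer $h$ from a law $\rho_j$, and let $D$ be a uniform $h$-subset of the dataset. Conditioned on $i\notin D$, the size has law
$$\hat\rho_j(h)\propto(n-j-h)\,\rho_j(h),$$
and given its size, $D$ is a uniform subset of $S-i$. So it suffices to go from the point mass $\rho_0$ at $0$ to the point mass $\rho_k$ at $n-k$, with $\rho_{j+1}\approx_{\varepsilon,\delta}\hat\rho_j$ at every step.

**Two elementary facts.** For $p\in[0,1]$, write $\langle p\rangle=\min\{p,1-p\}$ and $\omega(p)=(\delta+\varepsilon\langle p\rangle)/3$.

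First, $|p'-p|\le\omega(p)$ implies $\mathsf{Bern}(p')\approx_{\varepsilon,\delta}\mathsf{Bern}(p)$. Indeed, let $x\in\{p,1-p\}$, and let $x'$ be its counterpart for $p'$. Since $\varepsilon\le1$,
$$|x'-x|\le e^{-\varepsilon}\delta+(1-e^{-\varepsilon})x .$$
This gives $e^{-\varepsilon}(x-\delta)\le x'\le e^\varepsilon x+\delta$.

Second, there is an integer $L=O(s\tau)$ such that every sequence in $[0,1]$ with $p_0=0$ and
$$p_{t+1}\ge\min\{1,\ p_t+\omega(p_t)/2\}\tag{B.1}$$
reaches $1$ within $L$ steps. If $\varepsilon\le\delta$, then $\lceil6/\delta\rceil$ steps suffice. If $\varepsilon>\delta$, then until $1$ is reached:

- while $p_t\le1/2$, each step multiplies $\delta+\varepsilon p_t$ by at least $1+\varepsilon/6$;
- afterwards, each step multiplies $\delta+\varepsilon(1-p_t)$ by at most $1-\varepsilon/6$.

Both quantities lie in $[\delta,\delta+\varepsilon]$, so $O(\varepsilon^{-1}\ln(2+\varepsilon/\delta))=O(s\tau)$ steps suffice.

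**One phase.** Let $u_*=\max\{2L,64/s,\tau\}=O(\tau)$. Suppose $\rho_j$ is the point mass at $h$ and $u:=n-j-h\ge u_*$. Put $\Delta=\lfloor su/32\rfloor\ge su/64$. We move all the mass from $h$ to $h+\Delta$.

At step $t$ of the phase, the law has mass $p_t$ at $h+\Delta$ and the rest at $h$, with $p_0=0$. For $t\le L$ we have $\eta_t:=\Delta/(u-t)\le s/16$. Conditioning changes $p_t$ to $\hat p_t=p_t(1-\eta_t)/(1-\eta_tp_t)$, and
$$0\le p_t-\hat p_t=\frac{\eta_tp_t(1-p_t)}{1-\eta_tp_t}\le\frac{s\langle p_t\rangle}8\le\frac38\,\omega(p_t).$$

Set $p_{t+1}=\min\{1,\hat p_t+\omega(\hat p_t)\}$, which the first fact permits. The map $p\mapsto p+\omega(p)$ is $4/3$-Lipschitz, so (B.1) holds. The phase therefore ends within $L$ steps at the point mass at $h+\Delta$. The new value of $u$ is positive and at most $(1-s/64)u$.

**All phases.** Start from $u=n$ and run phases while $u\ge u_*$. There are at most $1+(64/s)\ln(n/\tau)$ of them. Then hold $h$ fixed, so that $u$ drops by one at each step until it is $0$. The final depth satisfies $1\le k\le n$ and
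$$k\le L\big(1+(64/s)\ln(n/\tau)\big)+u_*=O\big(\tau\ln(en/\tau)\big).$$

**Counting datasets.** In both cases, let $k'=\max\{k,\sigma\}\le n$. The function $x\ln(en/x)$ is increasing on $(0,n]$. Hence
$$\ln N_k\le k\ln(en/k)\le k'\ln(en/k')\le k'\ln(en/\sigma)=O(\Gamma).\qquad∎$$

### B.2 Proof of Lemma 5.3(2)

Throughout, datasets satisfy $|S|\ge n-k$. An *edge* is a pair $(S,i)$ with $i\in S$ and $|S|>n-k$. There are at most $nN$ edges, and $n\le N$.

Let $\xi=\zeta/(4e^{\varepsilon_0})$, and let $\eta$ be a sufficiently small constant multiple of $\xi$. Constants may depend on an upper bound for $\varepsilon_0$.

The setup will fix target values for the probabilities $z_{S,i}$. Each call will then solve a finite version of the problem, with those targets, on a fresh batch of outputs.

**Batches and candidates.** Let $\bar P=N^{-1}\sum_SP_S$, and let $w_S=P_S/\bar P\in[0,N]$ on the support of $\bar P$. A *batch* is a sequence $B=(y_1,\dots,y_T)$ in this support, and a *random batch* has law $\bar P^{\otimes T}$. Drawing one and computing all the weights $w_S(y_t)$ takes $O(\ell NT)$ queries.

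A *table* for $B$ gives a law $K_S(\cdot\mid t)$ on subsets of $S$, for each $S$ and each $t\in[T]$. It induces the finite measures
$$\mu_S^B(E)=\frac1T\sum_{t=1}^Tw_S(y_t)\sum_{C:\,(y_t,C)\in E}K_S(C\mid t).$$

A *candidate* $(\bar z,c)$ consists of:

- for each edge, a number $\bar z_{S,i}$ that is either $0$ or an integer power of $1+\eta$ in $[(\eta/n)^n/8,\,1]$;
- a multiple $c$ of $\eta$ in $[0,1+\eta]$.

The logarithm of the number of candidates is $O(nN\ln(n/\eta))$.

A batch *fits* a candidate if some table satisfies the following three conditions.

- **(F1)** If $\bar z_{S,i}=0$, then $\mu_S^B(i\notin C)=0$.
- **(F2)** If $\bar z_{S,i}>0$, then $\chi^B_{S,i}:=\mu^B_S(\,\cdot\cap\{i\notin C\})/\bar z_{S,i}$ has total mass in $[1-\xi,1+\xi]$, and $\chi^B_{S,i}\approx_{\varepsilon_0,\delta_0+\xi}\mu^B_{S-i}$.
- **(F3)** $\mu^B_{[n]}[f(C)]\le c+\xi$.

Whether a batch fits depends only on its entries and their weights, so deciding it takes no further queries.

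**Claim B.1.** *For a suitable $T=(N/\zeta)^{O(1)}$, there is a candidate with $c\le\mathsf{OPT}_{\varepsilon_0,\delta_0}+\xi$ that a random batch fits with probability at least $1-\xi/(4N)$.*

*Proof.* Start with the restriction $\mu$ of an optimal $(\varepsilon_0,\delta_0)$-CCA augmentation. We modify it twice, each time by setting $C=S$ on a rare event. Neither change affects the text.

*Step 1: bounding the nonzero $z_{S,i}$ from below.* Fix $S$ with $|S|>n-k$. Among the $n+1$ intervals $\big((\eta/n)^{h+1},(\eta/n)^h\big]$ with $0\le h\le n$, one contains no $z_{S,i}$. Call $i\in S$ *low* or *high* according to whether $z_{S,i}$ lies below or above that interval.

The event that some low document is uncredited has probability at most $\eta(\eta/n)^h$. So it has probability at most $\eta$, both unconditionally and given $i\notin C$ for any high $i$. Set $C=S$ on this event.

Low documents are now always credited, and high ones have $z_{S,i}\ge(\eta/n)^n/2$. Each $\mu_S$ and each surviving $\mu_S^{-i}$ has moved by at most $\eta$ in total variation. After doing this for all $S$, the model is $k$-locally $(\varepsilon_0,\delta')$-CCA with $\delta'=\delta_0+O(\eta)$.

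*Step 2: bounding the conditional densities.* Let $\Lambda=nN^2/\eta$. Call $y$ *bad* if, on some edge with $z_{S,i}>0$, the law $\mu_S^{-i}$ gives $y$ probability more than $\Lambda\bar P(y)$. Let $F$ be the event that $y$ is bad. Then $\bar P(F)\le nN/\Lambda$, so $P_S(F)\le\eta$ for every $S$. On each such edge,
$$\mu_S^{-i}(F)\le e^{\varepsilon_0}\eta+\delta'\le3/4 .$$

For every $S$, set $C=S$ on $F$. Consider an edge with $z_{S,i}>0$, and let $U=\mu_S^{-i}$ and $V=\mu_{S-i}$ before this change. The new conditional law is $U'=U(\cdot\mid F^c)$. For every event $E$ we have $U(E\setminus F)\le U'(E)\le U(E\cup F)$. Therefore
$$U'(E)\le e^{\varepsilon_0}(V(E)+\eta)+\delta',\qquad V(E)\le V(E\setminus F)+\eta\le e^{\varepsilon_0}U'(E)+\delta'+\eta .$$
The law $V$ itself moves by at most $\eta$.

The resulting model, which we again call $\mu$, has these properties:

- it is $k$-locally $(\varepsilon_0,\delta_0+O(\eta))$-CCA;
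- its cost is at most $\mathsf{OPT}_{\varepsilon_0,\delta_0}+2\eta$;
- each nonzero $z_{S,i}$ is at least $(\eta/n)^n/8$;
- the $y$-marginal of each $\mu_S^{-i}$ is at most $4\Lambda\bar P$.

*Step 3: sampling.* Round each nonzero $z_{S,i}$ and the cost upward to obtain a candidate. On an edge with $\bar z_{S,i}>0$, put
$$\chi_{S,i}=(z_{S,i}/\bar z_{S,i})\,\mu_S^{-i}.$$
Its mass lies in $[1-\eta,1]$, and $\chi_{S,i}\approx_{\varepsilon_0,\delta_0+O(\eta)}\mu_{S-i}$.

For a batch, use the table $K_S(C\mid t)=\mu_S(C\mid y_t)$, taking $C=S$ if $P_S(y_t)=0$. Condition (F1) always holds. For every event $E$,
$$\chi^B_{S,i}(E)-e^{\varepsilon_0}\mu^B_{S-i}(E)\le\frac1T\sum_t\phi(y_t),$$
where
$$\phi(y)=\frac{\sum_C\big(\chi_{S,i}(y,C)-e^{\varepsilon_0}\mu_{S-i}(y,C)\big)_+}{\bar P(y)} .$$
Here $0\le\phi\le4\Lambda$, and
$$\bar P[\phi]=\max_E\big(\chi_{S,i}(E)-e^{\varepsilon_0}\mu_{S-i}(E)\big)\le\delta_0+O(\eta).$$

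The reverse inequality in (F2) is controlled in the same way, by a function with values in $[0,N]$. The mass of $\chi^B_{S,i}$ is the empirical mean of a function with values in $[0,4\Lambda]$, and its expectation is the mass of $\chi_{S,i}$. The left side of (F3) is the empirical mean of a function with values in $[0,N]$, and its expectation is at most $c$.

So the batch fits whenever at most $3nN+1$ specified empirical means are within $\eta$ of their expectations. By Hoeffding's inequality and a union bound, $T=O\big((\Lambda/\eta)^2\ln(nN^2/\xi)\big)$ suffices. ∎

**The setup.** Draw $(N/\zeta)^{O(1)}\ln(1/\beta)$ random batches. For every candidate, use these same batches to estimate the probability that a random batch does not fit it. By Hoeffding's inequality and the bound on the number of candidates, with probability at least $1-\beta$ all estimates are accurate to within $\xi/(4N)$.

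Among the candidates with estimate at most $\xi/(2N)$, store one with the least $c$. If there is none, the sampler will credit everything.

When the estimates are accurate, Claim B.1 shows that a candidate is stored and that it has $c\le\mathsf{OPT}_{\varepsilon_0,\delta_0}+\xi$. A random batch fails to fit it with probability at most $\xi/N$. Assume this from now on.

**The sampler.** For each fitting batch, fix one table satisfying (F1)–(F3). The rule for choosing it does not depend on the dataset of the call or on the index $t$ below. On dataset $S$:

1. Draw $t\in[T]$ uniformly and $y_t\sim P_S$.
2. Draw the other entries of $B$ independently from $\bar P$.
3. If $B$ fits, draw $C\sim K_S(\cdot\mid t)$. Otherwise set $C=S$.
4. Output $(y_t,C)$.

The text has law exactly $P_S$. The pair $(B,t)$ has probability $\bar P^{\otimes T}(B)\,w_S(y_t)/T$. Hence the output law is
$$\tilde\mu_S=\mathbb E_B\big[\mathbf 1_{\mathrm{fit}}\,\mu^B_S\big]+\psi_S ,$$
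where the expectation is over a random batch. The measure $\psi_S$ is supported on $C=S$. It has mass at most $N\cdot\xi/N=\xi$, because $w_S\le N$.

By (F3), the cost is at most $c+2\xi\le\mathsf{OPT}_{\varepsilon_0,\delta_0}+\zeta$.

It remains to check CCA on each edge. If $\bar z_{S,i}=0$, then (F1) shows that $i$ is always credited. Otherwise $\tilde\mu_S^{-i}$ is the normalization of
$$\chi=\mathbb E_B\big[\mathbf 1_{\mathrm{fit}}\,\chi^B_{S,i}\big].$$
This uses two facts: $\psi_S$ always credits $i$, and all batches share the same $\bar z_{S,i}$.

The mass of $\chi$ lies in $[1-2\xi,1+\xi]$, so normalizing changes the measure of any event by at most $2\xi$. Averaging (F2) gives
$$\chi\approx_{\varepsilon_0,\delta_0+\xi}\tilde\mu_{S-i}-\psi_{S-i}.$$
Therefore $\tilde\mu_S^{-i}\approx_{\varepsilon_0,\,\delta_0+4e^{\varepsilon_0}\xi}\tilde\mu_{S-i}$. Since $4e^{\varepsilon_0}\xi=\zeta$, this proves the lemma. ∎
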